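# Limits of Approximation for Discrete Multi-Linear Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well a multi-linear function of $d\ge 3$ binary vectors, of dimensions $n_1\le n_2\le\cdots\le n_d$, can be maximized in polynomial time. He, Li, and Zhang obtained the approximation ratio $\Omega\big((n_1\cdots n_{d-2})^{-1/2}\big)$, which does not depend on the two largest dimensions. We prove that, under the randomized Gap Exponential Time Hypothesis, the exponent $1/2$ in a guarantee of this form cannot be lowered below $2/5$. The same bound holds for the tensor cut-norm, and when the last vector is spherical. For square-free bi-quadratic functions, their relative ratio $\Omega(n_1^{-1})$ cannot be improved to $\Omega(n_1^{-4/5+\epsilon})$ under the same hypothesis. In our hard instances the largest dimensions exceed the others polynomially. The reduction rests on a cancellation in the $L_1$-norm, supplied by the singular matrices over $\mathbb F_2$.

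**Keywords:** multi-linear optimization; binary integer programming; tensor cut-norm; hardness of approximation.

**Mathematics Subject Classification:** 90C10, 90C11, 90C60, 15A69, 68Q17.

## 1 Introduction

Our basic model is Problem $(T)$: maximize a multi-linear function $F(\boldsymbol x^1,\dots,\boldsymbol x^d)$ over $\boldsymbol x^k\in\{1,-1\}^{n_k}$, where $n_1\le\cdots\le n_d$. It contains the bias of $d$-player XOR games and, up to a constant factor, the cut-norm of a tensor. It is also the relaxation through which He, Li, and Zhang [6] approximate general polynomials in binary variables.

For $d=2$, Alon and Naor [1] gave a constant approximation ratio. Starting from their algorithm, He, Li, and Zhang lose a factor of order $\sqrt{n_k}$ for each further vector, and arrive at
$$\Omega\left((n_1n_2\cdots n_{d-2})^{-1/2}\right).\tag{1}$$
A distinctive feature of (1) is that the two largest dimensions cost nothing, however large they are. Logarithmic factors can be gained, as shown by Khot and Naor [10] for $d=3$ and by Hou and So [8] in general. Hsieh, Kothari, Pesenti, and Trevisan [9] obtained guarantees that come with certificates. We ask how far the exponent in (1) can be reduced.

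Two kinds of lower bounds are known. Håstad and Venkatesh [5] excluded the ratio $2^{-(\log n)^{1-\epsilon}}$, where $n$ is the total dimension, unless NP has quasi-polynomial algorithms. Recently Tang, Han, and Zhang [18] obtained the exponent $1/4$ from a low-degree conjecture for spiked Gaussian tensors. This is the exponent associated with random tensors, and it is the largest that we have found in the literature.

In this paper we prove the exponent $2/5$ from a worst-case assumption, the randomized Gap Exponential Time Hypothesis (Gap-ETH) [3, 13]. Under this hypothesis, therefore, the best exponent in (1) lies between $2/5$ and $1/2$, and random tensors do not predict it. We do not close the remaining gap. Moreover, our reduction uses the freedom in the two largest dimensions, so it does not improve on [18] when all dimensions are equal.

Section 2 fixes the models and the hypothesis. Section 3 states the results and outlines the reduction, and Section 4 gives some applications. The proofs are in Appendix A.

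## 2 Notations and Models

### 2.1 Optimization Models

Write $\mathbb B^n=\{1,-1\}^n$, $\mathbb S^m$ for the Euclidean unit sphere of $\mathbb R^m$, and $[n]=\{1,\dots,n\}$. Degrees are fixed constants, and a tensor is given by the list of all its rational entries. We consider three models from [6], always with $n_1\le n_2\le\cdots$:
$$\begin{array}{lll}
(T)&\max\ F(\boldsymbol x^1,\dots,\boldsymbol x^d)&\text{s.t. }\boldsymbol x^k\in\mathbb B^{n_k},\ k\in[d];\\
(T)'&\max\ F(\boldsymbol x^1,\dots,\boldsymbol x^d,\boldsymbol z)&\text{s.t. }\boldsymbol x^k\in\mathbb B^{n_k},\ k\in[d],\ \boldsymbol z\in\mathbb S^m;\\
(M)&\max\ f(\boldsymbol x,\boldsymbol y)&\text{s.t. }\boldsymbol x\in\mathbb B^{n_1},\ \boldsymbol y\in\mathbb B^{n_2}.
\end{array}$$
Here $F$ is multi-linear. The polynomial $f$ is homogeneous of degree $d_1$ in $\boldsymbol x$ and of degree 2 in $\boldsymbol y$. It is also *square-free*: no variable is repeated in a monomial.

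### 2.2 Approximation Ratios

Let $v_{\max}$ and $v_{\min}$ be the largest and smallest feasible values. A randomized algorithm has *ratio* $\tau$ if, with probability at least $2/3$, it returns a feasible point of value at least $\tau v_{\max}$. It has *relative ratio* $\tau$ if this value is at least $\tau v_{\max}+(1-\tau)v_{\min}$.

### 2.3 The Complexity Assumption

We use the randomized form of [4, Conjecture 7].

**Hypothesis (randomized Gap-ETH).** *There are constants $\epsilon_0,\delta_0,\Delta>0$ with the following property. Consider 3-CNF formulas with $N$ clauses in which each variable occurs in at most $\Delta$ clauses. Call such a formula* far *if every assignment violates more than $\epsilon_0N$ clauses. Then no randomized algorithm running in time $O(2^{\delta_0N})$ distinguishes satisfiable formulas from far ones with error at most $1/3$.*

## 3 Limits on the Approximation Ratios

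### 3.1 Polynomials in Binary Variables

**Theorem 3.1** *Assume randomized Gap-ETH, and fix $d\ge3$ and $\epsilon>0$. Then Problem $(T)$ has no polynomial-time algorithm with ratio*
$$\Omega\left((n_1n_2\cdots n_{d-2})^{-2/5+\epsilon}\right),$$
*even on instances with $n_1=\cdots=n_{d-2}$.*

For Problem $(M)$, Theorems 3.5 and 3.6 of [6] give $\Omega(n_1^{-d_1/2})$. This is a ratio when $d_1$ is odd, and a relative ratio when $d_1$ is even.

**Theorem 3.2** *Assume randomized Gap-ETH, and fix an odd $d_1$ and $\epsilon>0$. Then Problem $(M)$ has no polynomial-time algorithm with ratio $\Omega(n_1^{-2d_1/5+\epsilon})$.*

**Theorem 3.3** *Assume randomized Gap-ETH, and fix $\epsilon>0$. Then Problem $(M)$ with $d_1=2$ has no polynomial-time algorithm with relative ratio $\Omega(n_1^{-4/5+\epsilon})$.*

### 3.2 Polynomials in Mixed Variables

Theorem 3.8 of [6] gives the ratio $\Omega((n_1\cdots n_{d-1})^{-1/2})$ for Problem $(T)'$.

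**Theorem 3.4** *Assume randomized Gap-ETH, and fix $d\ge2$ and $\epsilon>0$. Then Problem $(T)'$ has no polynomial-time algorithm with ratio $\Omega((n_1\cdots n_{d-1})^{-2/5+\epsilon})$.*

### 3.3 The Reduction

All four theorems follow from one unconditional statement.

**Theorem 3.5** *Fix $\epsilon_0,\Delta,\delta>0$, an integer $r\ge1$, and $\epsilon\in(0,2/5)$. There is a randomized algorithm which, given a formula as in Section 2.3, runs in time $O(2^{\delta N})$ and outputs a number $\theta>0$ and a multi-linear function $F(\boldsymbol x^1,\dots,\boldsymbol x^r,\boldsymbol y,\boldsymbol z)$. Each $\boldsymbol x^p$ has dimension $n=2^{\Omega(N)}$, and $\boldsymbol y,\boldsymbol z$ have dimension $n'\ge n^2$. With probability $1-o(1)$:*

1. *if the formula is satisfiable, then $F\ge\theta$ at some binary point;*
2. *if the formula is far, then $F\le\theta\,n^{-r(2/5-\epsilon)}$ whenever $\boldsymbol x^1,\dots,\boldsymbol x^r,\boldsymbol y$ are binary and $\|\boldsymbol z\|=\sqrt{n'}$.*

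Note that the second statement covers binary $\boldsymbol z$. Also, $n'$ is bounded by a polynomial in $n$, whose degree depends on the fixed constants.

We describe the idea informally for $r=1$. As in [4], a *view* $v$ is a small fraction of the clauses, and a *label* $\ell$ is an assignment satisfying them. Maximizing over $\boldsymbol y$ and $\boldsymbol z$ selects one label for each view, and leaves the objective
$$\mathop{\mathsf E}_v\ \max_\ell\ \frac1n\left|\boldsymbol a_{v,\ell}^{\mathrm T}\boldsymbol x\right|.\tag{2}$$
Each coordinate of $\boldsymbol x$ tests the consistency of those views that take part in it. Suppose that they form a fraction $1/\Lambda$ of all views. Then about $\Lambda/\eta^2$ random coordinates are needed for accuracy $\eta$. In an ordinary consistency test, copying the label of a single view into $\boldsymbol x$ already earns $\eta\approx1/\Lambda$. Such a test cannot be expected to pass the exponent $1/3$.

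In our test the contribution of a single view cancels, and two views have to take part in a coordinate before it earns anything. This gives $\eta\approx\Lambda^{-2}$ and $n\approx\Lambda^5$, hence the exponent $2/5$. The cancellation comes from a classical Gauss sum (see Kondo [11]). For $k\times k$ matrices over $\mathbb F_2$, let $\chi_M(X)=(-1)^{\operatorname{tr}(M^{\mathrm T}X)}$.

**Lemma 3.6** *If $X$ is invertible, then $\big|\sum_{M\text{ singular}}\chi_M(X)\big|=2^{k(k-1)/2}$.*

More than a quarter of all matrices are invertible, so this sum has a very large $L_1$-norm. The sum over *all* $M$ has $L_1$-norm 1. Thus, up to sign and a tiny relative $L_1$-error, the sum over singular $M$ equals the sum over invertible $M$. Each singular term can be evaluated by a view that lacks one piece of the data, whereas every invertible term depends on all the pieces. We use the first sum to define the test, and the second to analyze it. This construction was suggested by the fact that rank distributions of opposite parity can have the same moments, as in Heath-Brown [7].

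The analysis conditions on a successful event, as in Raz [17], and removes correlations by further conditioning, as in [2, 16]. The need for two views is derived from the theorem of Park and Pham [15].

## 4 Examples of Application

Randomized Gap-ETH is assumed throughout this section. The proofs of Theorems 3.1 and 3.4 also apply to algorithms that only estimate the optimal value.

### 4.1 The Cut-Norm of a Tensor

The cut-norm of a $d$-th order tensor is within a factor $2^d$ of the optimal value of Problem $(T)$ [6, Proposition 4.1]. Hence, for $d\ge3$, it cannot be estimated in polynomial time within a factor $(n_1\cdots n_{d-2})^{2/5-\epsilon}$.

### 4.2 Binary Combinations of Matrices

One of the motivating problems in [6] is to maximize $\sigma_{\max}\big(\sum_{i,j}x_iy_j\boldsymbol A_{ij}\big)$ over $\boldsymbol x\in\mathbb B^{n_1}$ and $\boldsymbol y\in\mathbb B^{n_2}$. When the matrices have a bounded number of rows, the ratio in [6] is $\Omega(n_1^{-1/2})$. Theorem 3.4 excludes the ratio $\Omega(n_1^{-2/5+\epsilon})$ already for matrices with one row.

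### 4.3 The $L_1$-Diameter of a Polytope

The algorithm of Khot and Naor [10] estimates the $L_1$-diameter of a convex body in $\mathbb R^n$, given by an oracle, within $O(\sqrt{n/\log n})$. The maximum of (2) is a known multiple of the $L_1$-diameter of $\sum_v\operatorname{Conv}\{\pm\boldsymbol a_{v,\ell}\}_\ell$. The proof of Theorem 3.5 therefore excludes the factor $n^{2/5-\epsilon}$, in time polynomial in the input size, for Minkowski sums of polytopes given by lists of points.

## A Proofs of the Theorems

Let $\mu_\alpha$ be the law of a random subset of $[K]$ that contains each point independently with probability $\alpha$. We use the following form of [15, Theorem 1.1].

**Theorem A.1** (Park and Pham) *There is an absolute constant $c_0\ge1$ such that the following holds. Let $K\ge2$, let $\mathcal F$ be an increasing family of subsets of $[K]$ with $\mu_\alpha(\mathcal F)<1/2$, and put $q=\alpha/(c_0\log_2K)$. Then there is a family $\mathcal G$ with $\sum_{G\in\mathcal G}q^{|G|}\le1/2$ such that every member of $\mathcal F$ contains a member of $\mathcal G$.*

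### A.1 Proof of Lemma 3.6

*Proof.* Since $X\ne0$, the sum over all $M$ vanishes. The sum over invertible $M$ equals $g_k:=\sum_{M\text{ invertible}}(-1)^{\operatorname{tr}M}$. Fix the first $k-1$ columns of $M$, which span a hyperplane $W$. The last column contributes
$$\sum_{u\notin W}(-1)^{u_k}=-\sum_{u\in W}(-1)^{u_k}.$$
This is $-2^{k-1}$ if $W=\{u:u_k=0\}$, and zero otherwise. Hence $g_k=-2^{k-1}g_{k-1}$, with $g_1=-1$. □

### A.2 Parameters, Views, and Labels

The constants are chosen in the following order. Let $\gamma\le\epsilon/6$ be the reciprocal of an integer. Take an integer $C$ with $(1-\gamma/2)^C\le\epsilon_0/4$, and a negative power of two $\alpha$ with $22\alpha C\le\delta$. For an integer $k$, put
$$\rho=2^{-k/\gamma},\quad L=\ln(1/\rho),\quad K=\rho^{-30/\gamma},\quad \zeta=2^{-k(k-1)/2},\quad q=\frac{\alpha}{c_0\log_2K}.$$
Note that $\zeta^22^{k^2}=2^k=\rho^{-\gamma}$. Fix $k\ge6$ so large that
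$$\zeta^\gamma\le\rho^5\qquad\text{and}\qquad 3/q^2\le2^k.\tag{3}$$
Next, let
$$H_0=K\ln(2^k+1)+6L,\qquad\kappa=\exp(-6H_0/\gamma^2),\qquad\beta=\gamma\epsilon_0\kappa^4/16.$$
Finally, take a sufficiently large constant $\Gamma$ and let $t=r\lfloor N/\Gamma\rfloor$. In particular, we require $K^t\le2^{\alpha N}$. From now on $N$ is large.

The elements of $[t]$ are called *layers*. A *cell* is a pair $(b,A)$ with $b\in[t]$ and $A\subseteq[K]$, and its weight is $\mu_\alpha(A)/t$. Make $C$ copies of each clause, and place every copy independently in a cell drawn according to these weights.

A *view* is a vector $v\in[K]^t$. It holds the copies in all cells $(b,A)$ with $v_b\in A$. A *label* of $v$ is an assignment to the variables of these copies that satisfies all of them. A *link* is a pair of copies of two different clauses that share a variable.

**Lemma A.2** *If $\Gamma$ is large enough, then with probability $1-o(1)$:*

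(a) *every view holds at most $2\alpha CN$ copies;*

(b) *every collection of cells of total weight at least $\gamma/2$ contains copies of all but at most $\epsilon_0N/2$ clauses;*

(c) *every $f:[t]\to[-1,1]$, with mean $\bar f$, satisfies $\sum_{\rm links}\big(f(b)f(b')-\bar f^{\,2}\big)\le\beta N$, where $b,b'$ are the layers of the two copies.*

*Proof.* A given view holds each copy with probability $\alpha$. A given collection in (b) misses each clause with probability at most $\epsilon_0/4$. Hoeffding's inequality applies in both cases.

For (c), orient the links and consider $\sum_{\rm links}(f(b)g(b')-\bar f\bar g)$. By bilinearity, it suffices to bound this sum for $\pm1$-valued $f$ and $g$. It has mean zero, and each copy lies in at most $3\Delta C$ links, so the bounded differences inequality applies.

Each single failure thus has probability at most $e^{-cN}$, with $c>0$ independent of $\Gamma$. There are at most $K^t+2^{t2^K}+4^t$ failures to exclude, and a union bound finishes the proof. □

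Fix such a placement. If some view has no label, then the formula is unsatisfiable, and we output $F=0$. So assume that every view has a label.

### A.3 The Test Functions

Let $J=\mathbb F_2^k\setminus\{0\}$. Independently for each layer $b$, we draw the following objects.

- A coloring $\sigma_b$ of $[K]$. Independently, each point receives each color $j\in J$ with probability $\rho$, receives the color $*$ with probability $\rho^2$, and is otherwise blank.
- For each $j\in J$, a uniformly random function $h_{b,j}$ from the partial assignments of the formula to $\mathbb F_2^k$.

For a coloring $\sigma$, let $B_j(\sigma)$ be the set of non-blank points whose color is not $j$.

Let $\ell$ be a label of $v$, and suppose $v_b\in B_j(\sigma_b)$. Then $v$ holds all cells $(b,A)$ with $A\supseteq B_j(\sigma_b)$. Let $Y_{b,j}(\ell)$ be the restriction of $\ell$ to the variables occurring in these cells. If $\sigma_b(v_b)=*$, then the whole tuple $Y_b(\ell)=(Y_{b,j}(\ell))_{j\in J}$ is defined. If $\sigma_b(v_b)=j$, then all entries except the $j$-th are defined.

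For $M\in\mathbb F_2^{k\times k}$, put
$$\psi_M(\ell)=\prod_{j\in J:\ Mj\ne0}(-1)^{\langle Mj,\ h_{b,j}(Y_{b,j}(\ell))\rangle}.$$
When all entries are defined, $\psi_M(\ell)=\chi_M(X)$ with $X=\sum_jh_{b,j}(Y_{b,j}(\ell))\,j^{\mathrm T}$. Given $\sigma_b$, this matrix $X$ is uniformly distributed. For each singular $M$, fix $j(M)\in J$ in its kernel. Then $\psi_M(\ell)$ is defined whenever $\sigma_b(v_b)\in\{j(M),*\}$.

We introduce four random variables $a_b,\xi_b,\phi_b,e_b$, which depend on $(v,\ell)$. Each has the form
$$\zeta\sum_Mw_M(\sigma_b(v_b))\,\psi_M(\ell),$$
with the weights $w_M(c)$ given below. Terms of weight zero are omitted.

| | $M$ singular | $M$ invertible |
|---|---|---|
| $a_b$ | $\mathbf 1\{c\in\{j(M),*\}\}/(\rho+\rho^2)$ | $0$ |
| $\xi_b$ | $\mathbf 1\{c=*\}/\rho^2$ | $\mathbf 1\{c=*\}/\rho^2$ |
| $\phi_b$ | $0$ | $\mathbf 1\{c=*\}/\rho^2$ |
| $e_b$ | $\mathbf 1\{c\in\{j(M),*\}\}/(\rho+\rho^2)-\mathbf 1\{c=*\}/\rho^2$ | $0$ |

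Thus $a_b=\xi_b-\phi_b+e_b$. Only $a_b$ enters the reduction.

**Lemma A.3** *Let $\ell,\ell'$ be labels of $v,v'$, and let $\mathsf E_h$ denote expectation with the colorings fixed.*

(a) *For each $f\in\{\xi_b,\phi_b,e_b\}$, we have $|\mathsf E_h[f(v,\ell)f(v',\ell')]|\le\rho^{-5}$. Moreover,*
$$\big|\mathsf E_h[\phi_b(v,\ell)\phi_b(v',\ell')]\big|\le\rho^{-4-\gamma}\,\mathbf 1\{\sigma_b(v_b)=\sigma_b(v'_b)=*,\ Y_b(\ell)=Y_b(\ell')\}.$$

(b) *$\mathsf E[a_b(v,\ell)^2]\le\rho^{-1-\gamma}$ and $\mathsf E|\xi_b(v,\ell)|=\zeta$.*

(c) *If $v_b\ne v'_b$, then $\mathsf E[e_b(v,\ell)e_b(v',\ell')]=0$.*

(d) *Suppose the labels $\ell_v$ are restrictions of one satisfying assignment. Then $a_b(v,\ell_v)$ depends on $v$ only through $v_b$, and its average $\bar a_b$ over $v_b$ satisfies $\mathsf E|\bar a_b|\ge1/8$.*

*Proof.* Averaging over each $h_{b,j}$ separately gives
$$\mathsf E_h[\psi_M(\ell)\psi_{M'}(\ell')]=\mathbf 1\{M=M'\}\,\mathbf 1\{Y_{b,j}(\ell)=Y_{b,j}(\ell')\text{ whenever }Mj\ne0\},\tag{4}$$
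provided both factors are defined. All weights are at most $\rho^{-2}$ in absolute value, and those of $a_b$ have second moment at most $1/\rho$. Since $\zeta^22^{k^2}=\rho^{-\gamma}$, this proves (a) and the first part of (b). The second part holds because $\sum_M\chi_M(X)=2^{k^2}\mathbf 1\{X=0\}$.

For (c), expand by (4) and consider one singular $M$. Condition on the coloring in which $j(M)$ and $*$ are merged into one color. This determines $B_j(\sigma_b)$ for every $j\ne j(M)$. The term vanishes unless both $v_b$ and $v'_b$ have the merged color. In that case the indicator in (4) is determined, and the two weights are independent. Each has conditional mean
$$\frac1{\rho+\rho^2}-\frac1{\rho^2}\cdot\frac{\rho^2}{\rho+\rho^2}=0.$$

For (d), form $X$ from the satisfying assignment. Then $\psi_M(\ell_v)=\chi_M(X)$ whenever the left side is defined, which gives the first assertion. Hence
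$$\bar a_b=\zeta\sum_{M\text{ singular}}\bar w_M\chi_M(X),$$
where $\bar w_M$ depends only on $\sigma_b$, has mean 1, and has variance at most $1/(K\rho)$. Replacing every $\bar w_M$ by 1 changes $\bar a_b$ by at most $(2^k/(K\rho))^{1/2}\le1/8$ in $L_2$. By Lemma 3.6, the resulting function has absolute value 1 when $X$ is invertible. This happens with probability $\prod_{i=1}^k(1-2^{-i})>1/4$. □

The next lemma is the source of the factor 2 in the exponent $2/5$.

**Lemma A.4** *Let $\mathcal F$ be increasing with $\mu_\alpha(\mathcal F)<1/2$, and let $\mathcal E(\mathcal F)$ be the set of colorings with $B_j(\sigma)\in\mathcal F$ for all $j\in J$. Then all but at most $\rho^{-6}$ points $i\in[K]$ satisfy*
$$\operatorname{Prob}\{\sigma\in\mathcal E(\mathcal F)\mid\sigma(i)=*\}\le\rho^{2-3\gamma}.$$

*Proof.* Take $\mathcal G$ from Theorem A.1. It does not contain the empty set, and the set $W=\{i:\{i\}\in\mathcal G\}$ has at most $1/(2q)$ points. A point is non-blank with probability at most $\rho':=\rho^{1-\gamma}$, and $\rho'\le q$ by (3).

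If $\sigma\in\mathcal E(\mathcal F)$, then at least one of the following occurs:

- some $G\in\mathcal G$ with $|G|\ge2$ has no blank point;
- some point of $W$ has color $*$;
- two points of $W$ are non-blank.

Indeed, if the first fails, then every $B_j(\sigma)$ meets $W$, and a single point of color $j$ does not lie in $B_j(\sigma)$. Therefore
$$\operatorname{Prob}\{\sigma\in\mathcal E(\mathcal F)\}\le\frac12\Big(\frac{\rho'}q\Big)^2+\frac{\rho^2}{2q}+\Big(\frac{\rho'}{2q}\Big)^2\le2\Big(\frac{\rho'}q\Big)^2.$$

The functions $(\mathbf 1\{\sigma(i)=*\}-\rho^2)/(\rho\sqrt{1-\rho^2})$, $i\in[K]$, are orthonormal. Suppose that conditioning on $\sigma(i)=*$ raises the probability of $\mathcal E(\mathcal F)$ by more than $\rho^2$. Then the indicator of $\mathcal E(\mathcal F)$ has $i$-th coefficient at least $\rho^3$. By Bessel's inequality, there are at most $\rho^{-6}$ such points. For all other points, the conditional probability is at most $3(\rho'/q)^2\le\rho^{2-3\gamma}$. □

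### A.4 The Answers to a Far Formula Are Spread Out

In this subsection and the next, the formula is far. Fix a label $\ell_v$ for every view. Fix also a probability distribution $\pi$ on the views such that
$$\pi(v)\le\rho^{-6t}K^{-t}\quad\text{for all }v.\tag{5}$$
For $S\subseteq[t]$ and $\sigma=(\sigma_b)_{b\in S}$, define
$$\nu_\sigma(y)=\rho^{-2|S|}\,\pi\{v:\ \sigma_b(v_b)=*\text{ and }Y_b(\ell_v)=y_b\text{ for all }b\in S\}.$$

**Lemma A.5** *For all large $N$, uniformly in the labels, $\pi$, and $S$,*
$$\mathsf E\Big(\sum_y\nu_\sigma(y)^2\Big)^{1/2}\le2\rho^{2|S|-14\gamma t}.$$

*Proof.* Let $\mathsf P$ be the following law. Draw $v$ from $\pi$, and then draw each $\sigma_b$, $b\in S$, independently conditioned on $\sigma_b(v_b)=*$. Put $Y_b=Y_b(\ell_v)$, which is a function of $(v,\sigma_b)$, and $Y=(Y_b)_{b\in S}$. The $\mathsf P$-probability of $(\sigma,y)$ is $\nu_\sigma(y)$ times the original probability of $\sigma$.

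Let $\mathcal A$ be the event $\nu_\sigma(Y)\ge\rho^{4t}$. Splitting $\nu_\sigma$ at this level gives
$$\mathsf E\Big(\sum_y\nu_\sigma(y)^2\Big)^{1/2}\le\mathsf P(\mathcal A)+\rho^{2t}\,\mathsf E\Big(\sum_y\nu_\sigma(y)\Big)^{1/2}\le\mathsf P(\mathcal A)+\rho^{2t}.$$
It therefore suffices to derive a contradiction from
$$\mathsf P(\mathcal A)>\rho^{2|S|-14\gamma t}.\tag{6}$$
Note that (6) implies $|S|>7\gamma t$ and $\mathsf P(\mathcal A)>\rho^{2t}$.

Let $\mathsf Q=\mathsf P(\,\cdot\mid\mathcal A)$ and $Z_b=(\sigma_b,Y_b)$. Entropy $H$ and mutual information $\mathrm I$ refer to $\mathsf Q$, with natural logarithms. We shall use the standard bound on relative entropy
$$\mathrm{KL}(\mu\|\mu')\ge\mu(\mathcal B)\ln\frac1{\mu'(\mathcal B)}-\ln2\quad\text{for every event }\mathcal B.\tag{7}$$

*Step 1: the answers reveal little about the view.* Let $I\subseteq S$. On $\mathcal A$, the views that have color $*$ and give the answers $Y_b$ in all layers $b\in I$ have $\pi$-measure at least $\rho^{6t}$. For fixed $\sigma_I$, different answers come from disjoint sets of views. Hence $H(Y_I\mid\sigma_I)\le6tL$. In particular, $H(Z_S)\le H_0t$.

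Compare the $\mathsf Q$-law of $(v,\sigma_I)$ with that of a uniform view and independent unconditioned colorings. Its density is at most $\rho^{-6t}\rho^{-2t}/\mathsf P(\mathcal A)\le\rho^{-10t}$. So $H(v\mid\sigma_I)\ge t\ln K-10tL$, and therefore $H(v\mid Z_I)\ge t\ln K-16tL$. By subadditivity,
$$\sum_{b=1}^t\big(\ln K-H(v_b\mid Z_I)\big)\le16tL.\tag{8}$$

*Step 2: removing correlations.* Order $S$ at random as $b_1,b_2,\dots$, and let $s_i$ be the expectation of $H(Z_{b_{i+1}}\mid Z_{b_1},\dots,Z_{b_i})$. These numbers are nonincreasing, and their sum is at most $H_0t$. With $m=\lfloor\gamma t/2\rfloor$, we get $s_m\le3H_0/\gamma$. Hence some $i$ with $m\le i<2m$ has $s_i-s_{i+1}\le3H_0/(\gamma m)$.

This difference is the expected mutual information of $Z_{b_{i+1}}$ and $Z_{b_{i+2}}$ given their predecessors. We can therefore fix $I\subseteq S$ with $|I|\le\gamma t$ such that, for $U=Z_I$ and $S'=S\setminus I$,
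$$\operatorname*{avg}_{b\in S'}H(Z_b\mid U)+m\operatorname*{avg}_{b\ne b'\in S'}\mathrm I(Z_b;Z_{b'}\mid U)\le6H_0/\gamma.\tag{9}$$

Given $U=u$ and $b\in S'$, call a value $z$ of $Z_b$ *frequent* if $\mathsf Q(Z_b=z\mid u)\ge\kappa$. By Markov's inequality and (9),
$$\sum_{b\in S'}\mathsf Q\{Z_b\text{ is not frequent}\}\le\sum_{b\in S'}\frac{H(Z_b\mid U)}{\ln(1/\kappa)}\le\gamma t.\tag{10}$$
A value $(\sigma_b,y_b)$ *reads* the cell $(b,A)$ if $A\supseteq B_j(\sigma_b)$ for some $j$. Let $\mathcal F_{b,u}$ be the increasing family of those $A$ for which some frequent value reads $(b,A)$. Call $b$ *covered* if $\mu_\alpha(\mathcal F_{b,u})\ge1/2$.

*Step 3: few layers are covered.* For $b,b'\in S'$, define
$$R_u(b,b')=\sum_{z,z'}\big(\mathsf Q(Z_b=z,Z_{b'}=z'\mid u)-\mathsf Q(Z_b=z\mid u)\,\mathsf Q(Z_{b'}=z'\mid u)\big)^2,$$
and put $R_u(b,b')=0$ for all other pairs. We have $R_u\le4$. For $b\ne b'$ in $S'$, Pinsker's inequality gives $\mathsf E_UR_U(b,b')\le2\,\mathrm I(Z_b;Z_{b'}\mid U)$. By (9), the average of $\mathsf E_UR_U$ over $[t]^2$ is $O(1/t)$.

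Take two independent copies $Z,Z'$ given $U=u$. For $b\in S'$, set
$$f(b)=\sum_z\big(\mathbf 1\{Z_b=z\}-\mathsf Q(Z_b=z\mid u)\big)\big(\mathbf 1\{Z'_b=z\}-\mathsf Q(Z_b=z\mid u)\big),$$
and put $f(b)=0$ otherwise. Then $|f|\le2$, and $f(b)f(b')$ has expectation $R_u(b,b')$. There are $O(N)$ links, so Lemma A.2(c) yields
$$\mathsf E_U\sum_{\rm links}R_U(b,b')\le(4\beta+o(1))N.\tag{11}$$

Suppose that at least $\gamma t$ layers are covered given $u$. The cells read by frequent values then have total weight at least $\gamma/2$. For each of these cells, choose one frequent value that reads it. This gives every copy in the cell an assignment satisfying its clause. By Lemma A.2(b), all but $\epsilon_0N/2$ clauses have such a copy.

More than $\epsilon_0N/2$ links must receive conflicting assignments. Otherwise, keep one copy of each represented clause, and discard one clause from each conflicting link. The remaining assignments are consistent and satisfy at least $(1-\epsilon_0)N$ clauses, although the formula is far.

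The two frequent values chosen for a conflicting link never occur together, since all answers are restrictions of the single assignment $\ell_v$. Each such link therefore has $R_u(b,b')\ge\kappa^4$. By (11), the probability of such a value $u$ is at most
$$\frac{8\beta+o(1)}{\epsilon_0\kappa^4}\le\gamma.$$
Consequently,
$$\sum_{b\in S'}\mathsf Q\{b\text{ is covered}\}\le2\gamma t.\tag{12}$$

*Step 4: the other layers are expensive.* If $b$ is not covered, let $W_{b,u}$ be the set of exceptional points in Lemma A.4 for $\mathcal F_{b,u}$. Otherwise let it be empty. Applying (7) against the uniform law on $[K]$, and then (8), we obtain
$$\sum_{b\in S'}\mathsf Q\{v_b\in W_{b,U}\}\le\frac{16tL+t\ln2}{\ln(K\rho^6)}\le\gamma t.\tag{13}$$

Let $\mathcal B_b$ be the event that $b$ is not covered, $v_b\notin W_{b,U}$, and $\sigma_b\in\mathcal E(\mathcal F_{b,U})$. The last condition holds whenever $Z_b$ is frequent. From $|I|\le\gamma t$ and (10), (12), (13), we get
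$$\sum_{b\in S'}\mathsf Q(\mathcal B_b)\ge|S|-5\gamma t.$$

Under $\mathsf P$, the colorings are independent given $v$, and the law of $\sigma_b$ depends only on $v_b$. Also, $(v_b,U)$ is a function of $(v,\sigma_I)$. The chain rule and the convexity of relative entropy therefore give
$$\ln\frac1{\mathsf P(\mathcal A)}=\mathrm{KL}(\mathsf Q\|\mathsf P)\ge\sum_{b\in S'}\mathsf E_{\mathsf Q}\,\mathrm{KL}\big(\mathsf Q_{\sigma_b|v,\sigma_I}\big\|\mathsf P_{\sigma_b|v_b}\big)\ge\sum_{b\in S'}\mathsf E_{\mathsf Q}\,\mathrm{KL}\big(\mathsf Q_{\sigma_b|v_b,U}\big\|\mathsf P_{\sigma_b|v_b}\big).$$
For each fixed $(v_b,U)$, Lemma A.4 bounds the $\mathsf P_{\sigma_b|v_b}$-probability of $\mathcal B_b$ by $\rho^{2-3\gamma}$. Using (7) and $\gamma L\ge1$, we conclude that
$$\ln\frac1{\mathsf P(\mathcal A)}\ge(|S|-5\gamma t)(2-3\gamma)L-t\ln2\ge(2|S|-14\gamma t)L.$$
This contradicts (6). □

### A.5 Soundness of the Tests

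Write $a_S(v,\ell)=\prod_{b\in S}a_b(v,\ell)$.

**Proposition A.6** *Let the formula be far and $S\subseteq[t]$. Let $g$ be any function of $(\sigma_b,h_b)_{b\in S}$ with $|g|\le1$, and put $c(v)=\max_\ell|\mathsf E[g\,a_S(v,\ell)]|$. Then, for a uniform view $v$,*
$$\big(\mathsf E_v\,c(v)^2\big)^{1/2}\le\rho^{2|S|-25\gamma t}.$$

*Proof.* We first show that, for all labels $\ell_v$, all $\pi$ satisfying (5), and all choices $\lambda_v=\pm\pi(v)$,
$$\mathsf E\Big|\sum_v\lambda_v\,a_S(v,\ell_v)\Big|\le\rho^{2|S|-25\gamma t}.\tag{14}$$
Substitute $a_b=\xi_b-\phi_b+e_b$ and expand. The sum splits into at most $3^t$ terms $V$, one for each partition $S=S_\xi\cup S_\phi\cup S_e$. For fixed views and labels, the factors from different layers are independent. We distinguish three cases.

If $|S_\xi|\ge\gamma t$, then Lemma A.3(a),(b) and (3) give
$$\mathsf E|V|\le\zeta^{\gamma t}\rho^{-5t/2}\le\rho^{2t}.$$

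If $|S_e|\ge\gamma t$, expand $\mathsf E[V^2]$ over pairs of views. By Lemma A.3(c), only pairs that coincide on $S_e$ contribute. By (5), these have $\pi\times\pi$-measure at most $\rho^{-6t}K^{-\gamma t}=\rho^{24t}$. Hence $\mathsf E[V^2]\le\rho^{19t}$, and again $\mathsf E|V|\le\rho^{2t}$.

In the remaining case, $|S_\phi|\ge|S|-2\gamma t$. Define $\nu_\sigma$ with respect to $S_\phi$. Lemma A.3(a) gives
$$\mathsf E_h[V^2]\le\rho^{-10\gamma t}\rho^{-\gamma t}\sum_y\nu_\sigma(y)^2.$$
By Lemma A.5, $\mathsf E|V|\le2\rho^{2|S|-24\gamma t}$. Since $2\cdot3^t\le\rho^{-\gamma t}$, summing over the terms proves (14).

Now choose the labels and signs that attain $c(v)$. Then (14) shows that
$$\sum_v\pi(v)c(v)\le\rho^{2|S|-25\gamma t}\tag{15}$$
for every $\pi$ satisfying (5). By Lemma A.3(b), $c(v)\le\rho^{-t}$. If $\mathsf E_vc<\rho^{5t}$, then $\mathsf E_vc^2\le\rho^{4t}$, and we are done. Otherwise, both the uniform distribution and the distribution proportional to $c$ satisfy (5). Multiplying the two resulting instances of (15) proves the claim. □

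### A.6 Proof of Theorem 3.5

*Proof.* Split the layers into groups $S_1,\dots,S_r$ of equal size, and put
$$\Lambda=\rho^{-t/r},\qquad n=\Lambda^5,\qquad\eta=2\Lambda^{-2+\gamma},\qquad\theta=\Lambda^{-\gamma r}.$$

*Sampling the coordinates.* Let $a^p_{v,\ell}=a_{S_p}(v,\ell)$. This is a function on the finite probability space of $\omega=(\sigma_b,h_b)_{b\in S_p}$, and its second moment is at most $\Lambda^{1+\gamma}$. Let $\tilde a^p_{v,\ell}$ equal $a^p_{v,\ell}$ where $|a^p_{v,\ell}|\le\Lambda^3$, and zero elsewhere. Then $\mathsf E|a^p_{v,\ell}-\tilde a^p_{v,\ell}|\le\eta/2$.

Draw independent samples $\omega^p_1,\dots,\omega^p_n$. Let $f$ range over the convex hull of the functions $\pm\tilde a^p_{v,\ell}$, and let $\varepsilon_i$ be independent random signs. The symmetrization and contraction inequalities [12, Lemma 6.3 and Theorem 4.12] give
$$\mathsf E\sup_f\Big|\frac1n\sum_i|f(\omega_i^p)|-\mathsf E|f|\Big|\le4\,\mathsf E\max_{v,\ell}\Big|\frac1n\sum_i\varepsilon_i\,\tilde a^p_{v,\ell}(\omega^p_i)\Big|.$$
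There are $2^{O(N)}$ pairs $(v,\ell)$. By Bernstein's inequality and a union bound, the right side is
$$O\big(\sqrt{N\Lambda^{1+\gamma}/n}+N\Lambda^3/n\big)=o(\eta).$$
Hence, with probability $1-o(1)$, the following holds for all $p$ and all $\lambda$ with $\sum|\lambda_{v,\ell}|\le1$:
$$\left|\ \frac1n\sum_i\Big|\sum_{v,\ell}\lambda_{v,\ell}\,\tilde a^p_{v,\ell}(\omega_i^p)\Big|-\mathsf E\Big|\sum_{v,\ell}\lambda_{v,\ell}\,a^p_{v,\ell}\Big|\ \right|\le\eta.\tag{16}$$
We assume (16) from now on.

*The multi-linear function.* By Lemma A.2(a), each view has at most $D=2^{\lceil6\alpha CN\rceil}$ labels. Repeat labels so that it has exactly $D$. Let $n'=K^tD\ge n^2$, and divide $\boldsymbol y,\boldsymbol z\in\mathbb R^{n'}$ into pieces $\boldsymbol y_v,\boldsymbol z_v\in\mathbb R^D$. With $\boldsymbol H$ the Sylvester–Hadamard matrix of order $D$, put $\hat{\boldsymbol y}_v=\boldsymbol H\boldsymbol y_v/D$ and $\hat{\boldsymbol z}_v=\boldsymbol H\boldsymbol z_v/D$. Define
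$$c^p_{v,\ell}(\boldsymbol x)=\frac1n\sum_{i=1}^n\tilde a^p_{v,\ell}(\omega^p_i)\,x_i,\qquad F=K^{-t}\sum_{v,\ell}\hat y_{v,\ell}\,\hat z_{v,\ell}\prod_{p=1}^rc^p_{v,\ell}(\boldsymbol x^p).$$

The tensor has $n^r(K^tD)^2\le2^{3\alpha N}D^2$ entries. Each is a sum of at most $D$ rational terms with a common denominator of $O(N)$ bits. The random functions $h_{b,j}$ need to be sampled only at the arguments that occur. The running time is therefore $2^{21\alpha CN}N^{O(1)}=O(2^{\delta N})$. If the placement violates Lemma A.2(a), we simply output $F=0$.

*Satisfiable formulas.* Take the labels $\ell_v$ from a satisfying assignment. Let $\boldsymbol y_v=\boldsymbol z_v$ be the row of $\boldsymbol H$ indexed by $\ell_v$. By Lemma A.3(d), the $p$-th factor depends on $v$ only through $(v_b)_{b\in S_p}$. Thus
$$F=\prod_{p=1}^r\mathsf E_v\,c^p_{v,\ell_v}(\boldsymbol x^p).$$
Choose $x^p_i$ as the sign of $\mathsf E_v\,\tilde a^p_{v,\ell_v}(\omega_i^p)$. By (16) and Lemma A.3(d), each factor is at least $8^{-t/r}-\eta\ge2^{-kt/r}=\Lambda^{-\gamma}$. Hence $F\ge\theta$.

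*Far formulas.* For binary $\boldsymbol y$ and $\|\boldsymbol z\|^2=n'$, we have $\|\hat{\boldsymbol y}_v\|=1$ and $\mathsf E_v\|\hat{\boldsymbol z}_v\|^2=1$. Two applications of the Cauchy–Schwarz inequality give
$$F\le\Big(\mathsf E_v\max_\ell\prod_{p=1}^rc^p_{v,\ell}(\boldsymbol x^p)^2\Big)^{1/2}.\tag{17}$$

Fix a binary $\boldsymbol x^p$, and consider
$$\sum_{v,\ell}\lambda_{v,\ell}\big(c^p_{v,\ell}(\boldsymbol x^p)-\mathsf E[g\,a^p_{v,\ell}]\big),\qquad \sum|\lambda_{v,\ell}|\le1,\quad|g|\le1.$$
By (16), for every $\lambda$ the minimum over $g$ is at most $\eta$. The minimax theorem provides a single function $g^p$, with $|g^p|\le1$, such that
$$\big|c^p_{v,\ell}(\boldsymbol x^p)-\mathsf E[g^p\,a^p_{v,\ell}]\big|\le\eta\quad\text{for all }v,\ell.$$
Consequently,
$$\prod_{p=1}^r|c^p_{v,\ell}(\boldsymbol x^p)|\le\sum_{P\subseteq[r]}\eta^{r-|P|}\,\Big|\mathsf E\Big[\prod_{p\in P}g^p\,a^p_{v,\ell}\Big]\Big|.$$
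Apply Proposition A.6 to each term, with $S=\bigcup_{p\in P}S_p$. By (17) and the triangle inequality in $L_2$,
$$F\le\sum_{P\subseteq[r]}\eta^{r-|P|}\Lambda^{-2|P|+25\gamma r}\le3^r\Lambda^{-2r+26\gamma r}\le\theta\,\Lambda^{-2r+28\gamma r}\le\theta\,n^{-r(2/5-\epsilon)}.$$
The last step uses $n=\Lambda^5$ and $\gamma\le\epsilon/6$. □

### A.7 Proofs of Theorems 3.1, 3.2, and 3.4

*Proof.* We may assume that $\epsilon$ is small and rational. Suppose that the algorithm in question exists, and amplify its success probability by repetition. We apply Theorem 3.5 with $\epsilon/(2r)$ in place of $\epsilon$. We take $\delta$ so small that the reduction, followed by the algorithm, runs in time $O(2^{\delta_0N})$.

For Theorem 3.1, take $r=d-2$. For Theorem 3.4, take $r=d-1$ and use the function $\sqrt{n'}F$ with $\boldsymbol z\in\mathbb S^{n'}$; the algorithm is run on $F$, since scaling does not affect the ratio. For Theorem 3.2, take $r=d_1$, and regard $F$ as a square-free polynomial in the two vectors $(\boldsymbol x^1,\dots,\boldsymbol x^r)\in\mathbb B^{rn}$ and $(\boldsymbol y,\boldsymbol z)\in\mathbb B^{2n'}$.

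In each case, if the formula is satisfiable and $N$ is large, the algorithm finds a value that exceeds the upper bound for far formulas. This distinguishes the two cases, contrary to the hypothesis. □

### A.8 Proof of Theorem 3.3

*Proof.* Suppose that the relative ratio $\tau=\Omega(n^{-4/5+\epsilon})$ is achievable. Apply Theorem 3.5 with $r=1$, with $\epsilon/4$ in place of $\epsilon$, and with $\delta$ small as above. Let
$$G(\boldsymbol x,\boldsymbol y)=n'\,\|F(\boldsymbol x,\boldsymbol y,\cdot)\|^2\ge0,\qquad\theta_0=\theta^2n^{-4/5+\epsilon/2}.$$
The maximum of $G$ over binary points is at least $\theta^2$ for a satisfiable formula, and at most $\theta_0$ for a far one.

Let $G_1(\boldsymbol x)$ and $G_2(\boldsymbol y)$ be the averages of $G$ over binary $\boldsymbol y$ and binary $\boldsymbol x$, respectively, and let $G_0$ be its overall average. Both $G_1$ and $G_2$ are positive semidefinite quadratic forms. Nesterov's $2/\pi$-approximation [14] therefore finds, with high probability, binary points attaining at least half of their maxima. If either value exceeds $\theta_0$, the formula is not far, and we declare it satisfiable.

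Otherwise we may assume $0\le G_0,G_1,G_2\le2\theta_0$. Let $f$ be the square-free bi-quadratic part of $G$. At binary points, $f=G-G_1-G_2+G_0$, and so
$$G-4\theta_0\le f\le G+2\theta_0.$$
For a satisfiable formula, $f$ has $v_{\max}\ge\theta^2-4\theta_0$ and $v_{\min}\ge-4\theta_0$. The assumed algorithm then returns a point with $f\ge\tau\theta^2-4\theta_0$. At this point,
$$G\ge\tau\theta^2-6\theta_0>\theta_0$$
for large $N$. A far formula has no such point, so the hypothesis is again contradicted. □
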